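\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Id}{Id}
\newcommand{\cco}{\overline{\operatorname{conv}}\,}

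\begin{document}

\title{\bfseries Monotonicity of Pairs Forces Convexity\\ in Minimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A non-monotone inclusion $0\in F(x)$ can be solved by proximal iterations once a suitable kernel $v$ makes the pair $(F,v)$ monotone. Le, Dao and Th\'era proposed this approach for nonconvex optimization and asked how to select $v$. We prove that a lower semicontinuous function on $\R^n$ with a nonempty bounded set of minimizers is convex as soon as its subdifferential forms a monotone pair with some homeomorphism. The result is a special case of a theorem in Hilbert spaces, and it fails for unbounded sets of minimizers. Passing to the Karush--Kuhn--Tucker system does not help: for a smooth nonconvex program with a compact regular feasible set, no injective kernel exists. For piecewise linear operators in dimension at least $12$, the existence of a homeomorphic kernel is undecidable.
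\end{abstract}

\paragraph{Keywords:} Monotonicity of pairs of operators, warped resolvents, nonconvex programming, characterization of convexity, linking, undecidability.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 49J52, 49J53, 90C26.

\section{Introduction}

We study the reach of a recent method for the inclusion
\begin{equation}\label{main}
0\in F(x),
\end{equation}
where $F:\HH\rightrightarrows\HH$ is a possibly non-monotone operator on a real Hilbert space $\HH$. The motivating case is the stationarity condition $0\in\partial f(x)$ of the problem
\begin{equation}\label{min}
\min_{x\in\HH} f(x).
\end{equation}

Following Adly, Cojocaru and Le \cite{ACL}, the pair formed by $F$ and a \emph{kernel} $v:\HH\to\HH$ is called \emph{monotone} if
\begin{equation}\label{pair}
\ip{q-q'}{v(x)-v(x')}\ge0\qquad\text{whenever } q\in F(x),\ q'\in F(x').
\end{equation}
Le, Dao and Th\'era \cite{LDT} combined this notion with the warped resolvents of B\`ui and Combettes \cite{BC} and studied the iteration
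\[
(\textbf{GPPA}):\qquad x_{k+1}\in(\gamma_kF+v)^{-1}(v(x_k)).
\]
Under natural side conditions, they obtained weak convergence to a solution of \eqref{main} when $v$ has a weakly continuous inverse, and strong convergence when the pair is strongly monotone. They presented the method as an alternative to the difference-of-convex algorithm, and left open the design of a procedure for selecting $v$. Le, Mazgouri and Th\'era have since constructed kernels for matrices and, locally, for smooth maps with invertible derivative \cite{LMT1}, and have developed splitting methods for monotone pairs \cite{LMT2}. To our knowledge, it has not been determined which nonconvex problems \eqref{min} admit a kernel at all.

Our first and main contribution answers this question for problems with a bounded set of solutions. In finite dimensions the answer reads as follows.
\begin{quote}\itshape
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with a nonempty bounded set of minimizers. If $(\partial f,v)$ is monotone for some homeomorphism $v$ of $\R^n$, then $f$ is convex.
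\end{quote}
Thus either $v=\Id$ works or no homeomorphism does. Theorem~\ref{t:main} gives the result in Hilbert spaces, for both classes of kernels used for (\textbf{GPPA}). For a locally Lipschitz function on $\R^n$, a single strict local minimizer is enough (Corollary~\ref{c:finite}). Some hypothesis of this kind is needed: the nonconvex function $\max\{x_2-x_1^2,0\}^2$ attains its minimum and has a polynomial diffeomorphism as a kernel (Example~\ref{e:sharp}).

Our second contribution concerns Karush--Kuhn--Tucker (KKT) systems, through which quadratic programs with linear equality constraints are treated in \cite{LDT}. We show that the KKT operator of a smooth nonconvex program with a compact regular feasible set has no injective kernel, not even a discontinuous one (Theorem~\ref{t:kkt}). Finally, for general operators, no algorithm can decide whether a homeomorphic kernel exists (Theorem~\ref{t:undec}).

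For $v=\Id$, the fact that monotonicity of $\partial f$ implies convexity is due to Poliquin \cite{Pol} and Correa, Jofr\'e and Thibault \cite{CJT}, and it needs no assumption on minimizers. For other kernels, \eqref{pair} tests subgradients in the direction $v(x)-v(x')$ and gives no direct information about $f$ on the segment $[x,x']$. The closest results we know assume injectivity of the gradient or properties of all perturbed minimization problems. Ball \cite{Ball} proved that a $C^1$ function on $\R^n$ with a locally injective gradient and one local supporting hyperplane is strictly convex. Volle and Hiriart-Urruty \cite{VH} and Saint Raymond \cite{SR} derived convexity from uniqueness, or convexity of the set, of minimizers of the linear perturbations of $f$. The strongly monotone case of our theorem is close to these results. For a merely monotone pair, the difficulty is to prove that these sets of minimizers are convex.

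We do so by a topological argument. The idea of detecting nonconvexity by a sphere in a face of least dimension comes from the theory of tight sets; see Aumann \cite{Aum} and Kuiper \cite{Kui}. An argument of Dubins \cite{Dub} supplies finite-dimensional faces in Hilbert space. We attach to the sphere a linking-type minimax value \cite{Rab} and, in the spirit of Struwe \cite{Str}, differentiate it with respect to the perturbation. This last step lets us work with discontinuous functions and without a Palais--Smale condition.

Section~\ref{sec2} collects the background. Section~\ref{sec3} establishes a criterion for convexity, from which the main results are derived in Section~\ref{sec4}. Section~\ref{sec5} treats nonlinear programming and undecidability, and Section~\ref{sec6} concludes.

\section{Notations and background material}\label{sec2}

The pair $(F,v)$ is \emph{strongly monotone} if the left side of \eqref{pair} is at least $\alpha\|x-x'\|^2$ for some fixed $\alpha>0$. Weak continuity and weak lower semicontinuity are meant sequentially. By the Eberlein--\v Smulian theorem, bounded weakly sequentially closed sets are weakly compact. The indicator function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

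Throughout, $f:\HH\to\R\cup\{+\infty\}$ is \emph{proper and weakly lower semicontinuous}. In $\R^n$ this is ordinary lower semicontinuity. The \emph{proximal subdifferential} $\partial_Pf(x)$ at $x\in\dom f$ consists of the $q$ such that, for some $\sigma\ge0$,
\[
f(y)\ge f(x)+\ip{q}{y-x}-\sigma\|y-x\|^2\quad\text{for all $y$ near $x$}.
\]
The \emph{limiting subdifferential} $\partial f(x)$ consists of the weak limits of sequences $q_k\in\partial_Pf(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. Both sets are empty outside $\dom f$. For a locally Lipschitz function on $\R^n$, the Clarke subdifferential $\partial_Cf(x)$ is the convex hull of $\partial f(x)$; see \cite{CLSW}.

For $p\in\HH$ we write
\[
f_p=f-\ip{p}{\cdot},\qquad f^*(p)=-\inf f_p,\qquad S(p)=\operatorname{argmin}f_p,\qquad \Omega_f=\inte\dom f^*.
\]
The convex function $f^*$ is locally Lipschitz on $\Omega_f$. Hence every $p_0\in\Omega_f$ admits $r,C>0$ such that
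\begin{equation}\label{growth}
f_p(x)\ge r\|x\|-C\qquad\text{for all } x\in\HH \text{ and } \|p-p_0\|\le r.
\end{equation}
In particular, for $p\in\Omega_f$ the set $S(p)$ is nonempty and weakly compact, and $p\in\partial_Pf(x)$ for $x\in S(p)$. Moreover, if $p_k\to p\in\Omega_f$ and $f_{p_k}(x_k)+f^*(p_k)\to0$, then $(x_k)$ is bounded and its weak sequential cluster points belong to $S(p)$.

We use two classical facts about monotone operators.

\begin{lemma}\label{l:mono}
\leavevmode
\begin{enumerate}
\item \textup{(Rockafellar \cite{Roc})} Let $M:\HH\rightrightarrows\HH$ be maximal monotone with $\Omega=\inte\dom M\ne\varnothing$. Then $\Omega$ is convex, $\dom M\subset\overline\Omega$, and $M$ is locally bounded on $\Omega$.
\item \textup{(Zarantonello \cite{Zar})} A monotone operator on $\R^n$ has at most one value at almost every point.
\end{enumerate}
\end{lemma}

We call $B\subset\HH$ \emph{negligible} if, for all $p,\ell\in\HH$, there are arbitrarily small $\xi\in\HH$ for which $\{t\in\R:p+\xi+t\ell\in B\}$ has measure zero. By Fubini's theorem, Lebesgue null subsets of $\R^n$ are negligible.

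\begin{lemma}\label{l:negl}
For $j\ge1$, let $B_j\subset\HH$ be a Borel set that meets each line parallel to a unit vector $d_j$ in an at most countable set. Then $\bigcup_jB_j$ is negligible.
\end{lemma}

\begin{proof}
Give $[0,1]^{\mathbb N}$ the product of Lebesgue measures and, for $\varepsilon>0$, put $\xi(s)=\varepsilon\sum_j2^{-j}s_jd_j$. The Borel set $\{(s,t):p+\xi(s)+t\ell\in B_j\}$ has countable sections in the variable $s_j$, so it is null. Take the union over $j$ and apply Fubini's theorem.
\end{proof}

\section{Linear Perturbations and Convexity}\label{sec3}

No kernel appears in this section. We begin with a standard type of Lyapunov inequality (compare \cite{AHT,CLSW}), proved here in the form that we need.

\begin{lemma}\label{l:lyap}
Suppose that $f$ is bounded below. Let $Z:\HH\to\HH$ be locally Lipschitz, let $a:\HH\to\R$ be continuous, and assume that $\ip{q}{Z(y)}\le a(y)$ whenever $q\in\partial_Pf(y)$. If $\dot x=Z(x)$ on $[0,T]$, then
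\[
f(x(T))\le f(x(0))+\int_0^Ta(x(t))\,dt.
\]
\end{lemma}

\begin{proof}
We may assume that $f\ge0$ and $f(x(0))<\infty$. Fix $\eta\in(0,1)$. Since the trajectory is compact, there are $r,L>0$ such that $\|y-x(t)\|\le r$ implies
\[
\|Z(y)-Z(x(t))\|\le L\|y-x(t)\|\quad\text{and}\quad a(y)\le a(x(t))+\eta.
\]
Choose $c>f(x(0))+\int_0^T(|a(x(t))|+1)\,dt$, and let $k$ satisfy $\frac k2e^{-2LT}r^2\ge c$. Define
\[
m(t)=\min_{y\in\HH}\Big\{f(y)+\frac k2e^{-2Lt}\|x(t)-y\|^2\Big\}.
\]
Minimizers exist and are bounded uniformly in $t\in[0,T]$, so $m$ is Lipschitz.

Let $t$ be a point of differentiability with $m(t)\le c$, and let $y$ be a minimizer. Then $\|x(t)-y\|\le r$, and $q=ke^{-2Lt}(x(t)-y)$ belongs to $\partial_Pf(y)$. Therefore
\[
m'(t)=\ip{q}{Z(x(t))}-L\|q\|\|x(t)-y\|\le\ip{q}{Z(y)}\le a(x(t))+\eta.
\]
As $m(0)\le f(x(0))$, it follows that $m$ never reaches $c$ and that
\[
m(T)\le f(x(0))+\int_0^Ta(x(t))\,dt+\eta T.
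\]
By lower semicontinuity, $m(T)\to f(x(T))$ as $k\to\infty$. Finally let $\eta\to0$.
\end{proof}

The next lemma reduces convexity of $f$ to convexity of the sets $S(p)$. It is a variant of the results in \cite{SR,VH}.

\begin{lemma}\label{l:hull}
Suppose that $\Omega_f\ne\varnothing$, that $\ran\partial_Pf\subset\overline{\Omega_f}$, and that $S(p)$ is convex for every $p\in\Omega_f$. Then $f$ is convex.
\end{lemma}

\begin{proof}
Let $p\in\Omega_f$, $y\in\partial f^*(p)$ and $e\in\HH$. For small $t>0$ and $x_t\in S(p+te)$,
\[
t\ip{e}{y}\le f^*(p+te)-f^*(p)\le t\ip{e}{x_t}.
\]
Letting $t\downarrow0$ gives $\ip{e}{y}\le\max_{S(p)}\ip{e}{\cdot}$. Since $S(p)$ is closed and convex, we obtain $\partial f^*(p)\subset S(p)$.

After subtracting an affine function, assume that $0\in\Omega_f$ and $f\ge0$. Fix $x$ with $f^{**}(x)<\infty$, and let $\theta\in(0,1)$ and $\lambda>0$. The closed convex set $\theta\overline{\Omega_f}$ is contained in $\Omega_f$. Let $p$ maximize $\ip{p}{x}-f^*(p)-\frac\lambda2\|p\|^2$ over this set. The optimality condition gives
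\[
x-\lambda p=y+e,
\]
where $y\in\partial f^*(p)\subset S(p)$ and $e$ is normal to $\theta\overline{\Omega_f}$ at $p$. In particular, $\theta\ip{q}{e}\le\ip{p}{e}$ for all $q\in\ran\partial_Pf$. Lemma~\ref{l:lyap} with the constant field $e$ yields $\theta f(y+e)\le\theta f(y)+\ip{p}{e}$. Hence
\[
0\le\theta f(x-\lambda p)\le f(y)+\ip{p}{e}=\ip{p}{x-\lambda p}-f^*(p)\le f^{**}(x)-\lambda\|p\|^2.
\]
Thus $\|\lambda p\|^2\le\lambda f^{**}(x)\to0$ as $\lambda\downarrow0$, and lower semicontinuity gives $\theta f(x)\le f^{**}(x)$. Letting $\theta\uparrow1$, we conclude that $f=f^{**}$.
\end{proof}

We now show that a nonconvex set of minimizers produces a linking configuration for an open set of perturbations.

\begin{lemma}\label{l:link}
Suppose that $0\in\Omega_f$, $\min f=0$, and $S(0)$ is not convex. Then there are a subspace $E$ with $1\le\dim E<\infty$, a point $z$, and a compact convex neighborhood $D$ of $z$ in $z+E$ with the following properties.
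\begin{enumerate}
\item The relative boundary $\Sigma$ of $D$ is contained in $S(0)$.
\item With $N=z+E^\perp$, the set
\[
P=\{p\in\Omega_f:\ \max\nolimits_\Sigma f_p<\inf\nolimits_Nf_p\}
\]
is nonempty and open, and $tP\subset P$ for $0<t\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Put $S=S(0)$ and $K=\cco S$. Both sets are weakly compact, and $K\ne S$. For $u\in K$, consider the linear subspace
\[
E_u=\{e\in\HH:\ u\pm te\in K\text{ for some }t>0\}.
\]
Take $u_0\in K\setminus S$. Since $S$ is weakly closed, there is a closed subspace $Y$ of finite codimension with $(u_0+Y)\cap S=\varnothing$. By the Krein--Milman theorem, $K\cap(u_0+Y)$ has an extreme point $u_1$. Then $u_1\notin S$ and $E_{u_1}\cap Y=\{0\}$, so $\dim E_{u_1}<\infty$.

Choose $z\in K\setminus S$ with $\dim E_z$ as small as possible, and put $E=E_z$ and $D=K\cap(z+E)$. Milman's theorem states that the extreme points of the closed convex hull of a weakly compact set belong to that set. Hence $z$ is not extreme in $K$, and $E\ne\{0\}$. Clearly $D$ is a compact convex neighborhood of $z$ in $z+E$.

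If $u\in\Sigma$, then $z$ lies strictly between $u$ and another point of $K$, which gives $E_u\subset E$. Also $u-z\notin E_u$. Thus $\dim E_u<\dim E$, and so $u\in S$.

(ii): Let $Q=S\cap N$. The point $z$ is extreme in $K\cap N$ and does not belong to $Q$, so $z\notin\cco Q$ by Milman's theorem. Since $D\cap N=\{z\}$, the sets $D$ and $\cco Q$ are disjoint. There are therefore $e\in\HH$ and $s\in\R$ with
\[
\ip{e}{\cdot}>s\ \text{ on }D,\qquad \ip{e}{\cdot}<s\ \text{ on }Q.
\]
(If $Q=\varnothing$, take $e=0$ and $s=-1$.)

We claim that $\inf_Nf_{te}\ge-ts$ for small $t>0$. Otherwise there are $t_k\downarrow0$ and $x_k\in N$ with
\[
0\le f(x_k)<t_k(\ip{e}{x_k}-s).
\]
By \eqref{growth}, the sequence $(x_k)$ is bounded. Any weak sequential cluster point $x$ lies in $Q$ and satisfies $\ip{e}{x}\ge s$, a contradiction. Since $\max_\Sigma f_{te}<-ts$, we obtain $te\in P$ for small $t>0$.

The function $p\mapsto\max_\Sigma f_p$ is continuous. The function $p\mapsto\inf_Nf_p=-(f+\iota_N)^*(p)$ is either identically $+\infty$ or continuous on $\Omega_f$. So $P$ is open. Finally, for $0<t\le1$ we have $f_{tp}\ge tf_p$, with equality on $\Sigma$. Hence $tP\subset P$.
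\end{proof}

\begin{definition}\label{d:reg}
Let $p,x_0\in\HH$ and $\delta>0$. A \emph{$\delta$-field for $f_p$ at $x_0$} is a Lipschitz map $Z$ from an open neighborhood $O$ of $x_0$ into the closed unit ball such that
\[
\ip{q-p}{Z(x)}\ge\delta\qquad\text{for all }x\in O\text{ and }q\in\partial_Pf(x).
\]
Given $\ell\in\HH$, a point $p\in\Omega_f$ is \emph{$\ell$-regular} if there is $x_p\in S(p)$ with the following property: for all $\eta,R>0$, there is $\delta>0$ such that $f_p$ has a $\delta$-field at every point of
\[
X_{\eta,R}=\{x\in\HH:\ \|x\|\le R,\ \ip{\ell}{x-x_p}\le-\eta\}.
\]
\end{definition}

\begin{proposition}\label{p:crit}
Suppose that, for every $\ell\in\HH$, the points of $\Omega_f$ that are not $\ell$-regular form a negligible set. Then $S(p)$ is convex for every $p\in\Omega_f$.
\end{proposition}

\begin{proof}
Suppose not. After subtracting an affine function, we are in the setting of Lemma~\ref{l:link}, whose notation we keep. Let $\pi(x)$ be the orthogonal projection of $x-z$ onto $E$, so that $N=\pi^{-1}(0)$. Let $\Gamma$ be the set of continuous maps $\gamma:\Sigma\to\HH\setminus N$ for which $\pi\circ\gamma$ is not homotopic to a constant in $E\setminus\{0\}$. A finite-dimensional sphere is not contractible, so the inclusion of $\Sigma$ belongs to $\Gamma$. For $p\in\Omega_f$, define
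\[
b(p)=\inf_{\gamma\in\Gamma}\ \sup_\Sigma\,(f_p\circ\gamma),\qquad \beta(p)=b(p)+f^*(p).
\]
Then $-f^*(p)\le b(p)\le\max_\Sigma f_p$. In particular, $\beta\ge0$ and $\beta(0)=0$. By \eqref{growth}, the infimum can be restricted, locally in $p$, to maps with values in a fixed ball. Hence $b$ and $\beta$ are locally Lipschitz on $\Omega_f$.

\smallskip
\emph{Step 1: $\beta(\ell)>0$ for some $\ell\in P$.}
A finite convex function on an open subset of a finite-dimensional space is differentiable on a dense set. We can therefore choose $\ell\in P$ such that the restriction of $f^*$ to $\ell+E$ is differentiable at $\ell$. Since $S(\ell)\subset\partial f^*(\ell)$, the set $\pi(S(\ell))$ is a single point $e_0$. We have $e_0\ne0$ because $\min f_\ell<\inf_Nf_\ell$.

Along every minimizing sequence of $f_\ell$, the values of $\pi$ converge to $e_0$. So for some $\varepsilon>0$, the map $\pi$ sends $\{f_\ell\le\min f_\ell+\varepsilon\}$ into a ball that does not contain $0$. No member of $\Gamma$ takes all its values in this sublevel set, and thus $\beta(\ell)\ge\varepsilon$.

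\smallskip
\emph{Step 2: if $p\in P$ is $\ell$-regular, then}
\begin{equation}\label{dini}
\limsup_{s\downarrow0}\frac{b(p+s\ell)-b(p)}{s}\le-\ip{\ell}{x_p}.
\end{equation}
Fix $\eta>0$, and choose $R$ such that $\|x\|\le R$ whenever $f_p(x)\le b(p)+1$. Let $\delta$ be given by Definition~\ref{d:reg}. Using a locally finite, locally Lipschitz partition of unity, we glue the $\delta$-fields at the points of the closed set $X_{\eta,R}$ to the zero field on its complement. This gives a locally Lipschitz $Z:\HH\to\HH$ with $\|Z\|\le1$, and a continuous $\chi:\HH\to[0,1]$ equal to $1$ on $X_{\eta,R}$, such that
\[
\ip{q-p}{Z(x)}\ge\delta\chi(x)\qquad\text{whenever }q\in\partial_Pf(x).
\]
The flow $\Phi_t$ of $-Z$ is continuous and globally defined. By Lemma~\ref{l:lyap}, applied to $f_p$,
\begin{equation}\label{descent}
f_p(\Phi_t(x))\le f_p(x)-\delta\int_0^t\chi(\Phi_\sigma(x))\,d\sigma\qquad(t\ge0).
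\end{equation}

Put $\tau=\eta/(1+\|\ell\|)$. Take $\varepsilon\in(0,1)$ with $b(p)+\varepsilon<\inf_Nf_p$, and $\gamma\in\Gamma$ with $f_p\circ\gamma\le b(p)+\varepsilon$. By \eqref{descent}, the trajectories starting on $\gamma(\Sigma)$ avoid $N$ and stay in the ball of radius $R$. In particular, $\Phi_\tau\circ\gamma\in\Gamma$.

Let $x$ be a value of $\Phi_\tau\circ\gamma$, so that $f_p(x)\le b(p)+\varepsilon$. If $\ip{\ell}{x-x_p}<-2\eta$, then the trajectory leading to $x$, whose length is at most $\tau$, lies entirely in $X_{\eta,R}$. In that case $f_p(x)\le b(p)+\varepsilon-\delta\tau$. We estimate $f_{p+s\ell}(x)=f_p(x)-s\ip{\ell}{x}$ in both cases and let $\varepsilon\downarrow0$. For small $s>0$ this gives
\[
b(p+s\ell)\le b(p)+\max\big\{-s\ip{\ell}{x_p}+2s\eta,\ -\delta\tau+sR\|\ell\|\big\}.
\]
The first term in the maximum is the larger one when $s$ is small enough. Since $\eta$ is arbitrary, \eqref{dini} follows.

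\smallskip
\emph{Step 3: conclusion.}
Fix $t_0\in(0,1)$. The segment $[t_0\ell,\ell]$ lies in the open set $P$. So there are arbitrarily small $\xi$ such that $p(t)=\xi+t\ell$ belongs to $P$ for all $t\in[t_0,1]$ and is $\ell$-regular for almost all such $t$.

The Lipschitz functions $b(p(t))$ and $f^*(p(t))$ are differentiable almost everywhere. At almost every $t$, the derivative of the second is $\ip{\ell}{x_{p(t)}}$, because $x_{p(t)}\in\partial f^*(p(t))$. By \eqref{dini}, the function $\beta(p(t))$ is nonincreasing, so $\beta(\xi+\ell)\le\beta(\xi+t_0\ell)$. Letting $\xi\to0$ and then $t_0\downarrow0$, we obtain $\beta(\ell)\le\beta(0)=0$. This contradicts Step 1.
\end{proof}

\begin{corollary}\label{c:crit}
Let $\HH=\R^n$ and suppose that $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Assume that for almost every $p$ there is $x_p\in S(p)$ such that, at each $x_0\ne x_p$, the function $f_p$ has a $\delta$-field for some $\delta>0$. Then $f$ is convex.
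\end{corollary}

\begin{proof}
Here $\Omega_f=\R^n$. The sets $X_{\eta,R}$ are compact, so almost every $p$ is $\ell$-regular for every $\ell$. Apply Proposition~\ref{p:crit} and Lemma~\ref{l:hull}.
\end{proof}

\section{Main Results}\label{sec4}

Recall that $f$ is proper and weakly lower semicontinuous. We consider the following assumptions.

\medskip
\noindent\textbf{Assumption 1}: The function $f$ is bounded below and $0\in\inte\ran\partial f$.

\smallskip
\noindent\textbf{Assumption 2}: The pair $(\partial f,v)$ is monotone for a bijection $v:\HH\to\HH$ whose inverse is weakly continuous. If $\dim\HH=\infty$, at least one of $f$ and $v$ is locally Lipschitz on $\HH$.

\smallskip
\noindent\textbf{Assumption 2$'$}: The pair $(\partial f,v)$ is strongly monotone for some map $v:\HH\to\HH$.

\begin{remark}\label{r:well}
Suppose that $\inf_Bf<\inf_{\bd B}f$ for some closed ball $B$. For small $p$, the function $f_p$ attains its minimum over $B$ at an interior point, so $0\in\inte\ran\partial f$. Hence Assumption 1 holds if $f$ is coercive, or if some set $\{f<c\}$ is nonempty and bounded. In $\R^n$ it also holds whenever $\operatorname{argmin}f$ is nonempty and bounded.

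Apart from the Lipschitz condition in infinite dimensions, Assumptions 2 and 2$'$ are among the hypotheses of the two parts of \cite[Theorem 4.2]{LDT}. We need neither the range condition nor the closedness of the graph required there.
\end{remark}

\begin{theorem}\label{t:main}
Suppose that Assumption 1 holds, together with Assumption 2 or Assumption 2\/$'$. Then $f$ is convex.
\end{theorem}

\begin{proof}
The set $\{(q,v(x)):q\in\partial f(x)\}$ is monotone. Extend it to the graph of a maximal monotone operator $M$, and put $\Omega=\inte\dom M$. By Assumption 1 and Lemma~\ref{l:mono}(i), the set $\Omega$ is convex, $0\in\Omega\cap\dom f^*$, and $\ran\partial f\subset\overline\Omega$.

\smallskip
\emph{Step 1: $\Omega=\Omega_f$.}
We have $\Omega_f\subset\ran\partial f\subset\dom M$, so $\Omega_f\subset\Omega$. For the converse, let $p_0\in\Omega$. There are $r,R>0$ such that
\begin{equation}\label{bounded}
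q\in\partial f(x)\ \text{ and }\ \|q-p_0\|\le3r\quad\Longrightarrow\quad\|x\|\le R.
\end{equation}
Indeed, for small $r$ the corresponding points $v(x)\in M(q)$ are bounded. Under Assumption 2, the weakly continuous map $v^{-1}$ is bounded on bounded sets. Under Assumption 2$'$, we fix $(x_1,q_1)\in\gra\partial f$ and use $\alpha\|x-x_1\|^2\le\|q-q_1\|\|v(x)-v(x_1)\|$.

Suppose that $p\in\dom f^*$ and $\|p-p_0\|\le r$. For $y\in\dom f$, let $x$ minimize
\[
f_p+2r\sqrt{1+\|\cdot-y\|^2}.
\]
Then some $q\in\partial_Pf(x)$ satisfies $\|q-p\|\le2r$, so $\|x\|\le R$ by \eqref{bounded}. Comparing the values at $x$ and $y$ gives
\[
f_p(y)+2r\ge\inf f_p+2r(\|y\|-R).
\]
Thus $\dom f^*$ contains the ball of radius $2r$ about $p$, and hence the ball of radius $r$ about $p_0$. It follows that the nonempty set $\Omega\cap\dom f^*$ is both open and closed in $\Omega$. Therefore $\Omega\subset\Omega_f$.

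By Lemma~\ref{l:hull}, it remains to show that $S(p)$ is convex for each $p\in\Omega$. Under Assumption 2$'$, the set $S(p)$ is a singleton and the proof is complete. From now on we work under Assumption 2. We fix $\ell\in\HH$ and verify the hypothesis of Proposition~\ref{p:crit}.

\smallskip
\emph{Step 2: a negligible set.}
Put $\lambda(w)=\ip{\ell}{v^{-1}(w)}$. On a closed ball, the sublevel and superlevel sets of $\lambda$ are weakly compact. So $\lambda$ is continuous on the ball for the weak topology, and by compactness it is uniformly so. For each integer $k\ge1$ there is thus a finite set $\Delta_k=-\Delta_k\subset\HH\setminus\{0\}$ such that
\begin{equation}\label{detect}
\|w\|,\|w_0\|\le k\ \text{ and }\ |\lambda(w_0)-\lambda(w)|\ge\frac1k\quad\Longrightarrow\quad\max_{d\in\Delta_k}\ip{d}{w_0-w}>2.
\end{equation}

For $d\ne0$ and $p\in\Omega$, let $s_d(p)=\sup\{\ip{d}{w}:w\in M(p)\}$. The operator $M$ is locally bounded on $\Omega$, and its graph is sequentially closed in the strong$\times$weak topology. Hence $s_d$ is finite and upper semicontinuous, and
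\[
B_d=\{p\in\Omega:\ s_d(p)+s_{-d}(p)>0\}
\]
is a Borel set. By monotonicity, the intervals $[-s_{-d}(p),s_d(p)]$ have disjoint interiors as $p$ runs along a line parallel to $d$. Such a line therefore meets $B_d$ in an at most countable set. By Lemma~\ref{l:negl}, the union $B$ of the sets $B_d$ with $d\in\bigcup_k\Delta_k$ is negligible. We will show that every $p\in\Omega\setminus B$ is $\ell$-regular.

\smallskip
\emph{Step 3: a separating point of $\gra M$.}
Fix $p\in\Omega\setminus B$, $x_p\in S(p)$ and $\eta>0$, and put $w=v(x_p)\in M(p)$. We claim that there is $\delta>0$ with the following property. If $\ip{\ell}{x_0-x_p}\le-\eta$ and $w_0=v(x_0)$, then some $(p',w')\in\gra M$ satisfies
\begin{equation}\label{sep}
\ip{p'-p}{w_0-w'}\ge2\delta\kappa,\qquad\text{where }\kappa=1+\|w_0-w'\|.
\end{equation}

Choose $r,R>0$ such that the closed ball of radius $r$ about $p$ lies in $\Omega$ and the values of $M$ on it have norm at most $R$. Fix an integer $k\ge\max\{3R+1,1/\eta\}$. Since $p\notin B$, we have $s_d(p)=\ip{d}{w}$ for $d\in\Delta_k$. By upper semicontinuity, there is $\rho>0$ such that
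\[
\rho\|d\|\le r\quad\text{and}\quad s_d(p+\rho d)\le\ip{d}{w}+1\qquad\text{for all }d\in\Delta_k.
\]
If $\|w_0\|\le k$, take $d\in\Delta_k$ with $\ip{d}{w_0-w}>2$, as provided by \eqref{detect}. With $p'=p+\rho d$ and any $w'\in M(p')$,
\[
\ip{p'-p}{w_0-w'}\ge\rho\ge\frac{\rho}{1+k+R}\,\kappa.
\]
If $\|w_0\|>k$, take $p'=p+rw_0/\|w_0\|$ and any $w'\in M(p')$. Then
\[
\ip{p'-p}{w_0-w'}\ge r(\|w_0\|-R)\ge\frac r2(1+\|w_0\|+R)\ge\frac r2\,\kappa.
\]
This proves the claim.

\smallskip
\emph{Step 4: a $\delta$-field at $x_0$.}
Keep the notation of \eqref{sep}. Monotonicity of $M$ gives
\begin{equation}\label{key}
\ip{q-p}{v(x)-\hat w}\ge\ip{\hat p-p}{v(x)-\hat w}\qquad\text{for }q\in\partial f(x),\ (\hat p,\hat w)\in\gra M.
\end{equation}
We distinguish three cases.

(a) \emph{The map $v$ is locally Lipschitz.} By \eqref{sep} and \eqref{key}, the map $Z(x)=(v(x)-w')/\kappa$ is a $\delta$-field on a small neighborhood of $x_0$.

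(b) \emph{The function $f$ is locally Lipschitz.} The constant vector $Z=(w_0-w')/\kappa$ satisfies $\ip{q-p}{Z}\ge2\delta$ for all $q\in\partial f(x_0)$. Proximal subgradients at points tending to $x_0$ are bounded, and their weak limits belong to $\partial f(x_0)$. Hence $Z$ is a $\delta$-field near $x_0$.

(c) \emph{The space $\HH$ is finite-dimensional.} Then $v$ is continuous, by invariance of domain. Let $A$ be the affine hull of $v(\dom\partial f)$. If $w_0\notin A$, then $\partial f$ is empty near $x_0$ and we take $Z=0$.

Suppose that $w_0\in A$. Choose $(p_i,w_i)\in\gra M$, $1\le i\le m$, such that $w_1,\dots,w_m$ is an affine basis of $A$, and let $\bar w$ be its barycenter. For $\theta\in(0,1)$, put
\[
Z=\big(w_0-(1-\theta)w'-\theta\bar w\big)/\kappa.
\]
If $x\in\dom\partial f$ is close enough to $x_0$, then $\bar w+(v(x)-w_0)/\theta$ is a convex combination $\sum_i\mu_iw_i$. Consequently
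\[
\kappa Z=(1-\theta)(v(x)-w')+\theta\sum_i\mu_i(v(x)-w_i).
\]
By \eqref{key}, every $q\in\partial f(x)$ satisfies
\[
\kappa\ip{q-p}{Z}\ge(1-\theta)\ip{p'-p}{v(x)-w'}+\theta\min_i\ip{p_i-p}{v(x)-w_i}.
\]
Choose first $\theta$ and then the neighborhood of $x_0$ small enough. Then $\|Z\|\le1$, and by \eqref{sep} the right side is at least $\delta\kappa$.

In each case $p$ is $\ell$-regular. Proposition~\ref{p:crit} and Lemma~\ref{l:hull} now show that $f$ is convex.
\end{proof}

\begin{corollary}\label{c:finite}
Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $(\partial f,v)$ be monotone. Then $f$ is convex in each of the following cases:
\begin{enumerate}
\item $v$ is a homeomorphism of $\R^n$, and $\operatorname{argmin}f$ is nonempty and bounded;
\item $v$ is a homeomorphism of $\R^n$, and $f$ is locally Lipschitz and has a strict local minimizer;
\item $v$ is injective, $f$ is locally Lipschitz, and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
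\end{enumerate}
\end{corollary}

\begin{proof}
(i): Apply Remark~\ref{r:well} and Theorem~\ref{t:main}.

In the other two cases, \eqref{pair} passes to convex hulls, so the operator $v\circ(\partial_Cf)^{-1}$ is monotone. Since $v$ is injective, Lemma~\ref{l:mono}(ii) shows that $f_p$ has at most one Clarke critical point for almost every $p$. We consider only such $p$.

(ii): There is a closed ball $B$ with $\min_Bf<\min_{\bd B}f$. Take $p$ so small that $f_p$ satisfies the same inequality. By Remark~\ref{r:well}, $p\in\inte\ran\partial f$. By Lemma~\ref{l:mono}(i) and the continuity of $v^{-1}$, the operator $(\partial_Cf)^{-1}$ is bounded near $p$. Hence $f_p$ satisfies the Palais--Smale condition.

If $f_p$ were unbounded below, the mountain pass theorem for locally Lipschitz functions \cite{Cha} would give a Clarke critical point with value at least $\min_{\bd B}f_p$. It would differ from the minimizer over $B$, which is also critical. So $f_p$ is bounded below, and Theorem~\ref{t:main} applies to $f_p$.

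(iii): Let $x_p\in S(p)$ and $x_0\ne x_p$. Some unit vector strictly separates $p$ from the compact convex set $\partial_Cf(x_0)$. By upper semicontinuity of $\partial_Cf$, it defines a constant $\delta$-field at $x_0$ for some $\delta>0$. Apply Corollary~\ref{c:crit}.
\end{proof}

\begin{example}\label{e:sharp}
Boundedness cannot be removed from Corollary~\ref{c:finite}(i). Write $t_+=\max\{t,0\}$ and consider on $\R^2$
\[
f(x)=(x_2-x_1^2)_+^2,\qquad g(w)=(w_2+w_1^2)_+^2,\qquad v(x)=(-x_1,\ x_2-2x_1^2).
\]
The function $g$ is convex and $C^1$, the map $v$ has a polynomial inverse, and
\[
\nabla f(x)=2(x_2-x_1^2)_+\,(-2x_1,\,1)=\nabla g(v(x)).
\]
So $(\nabla f,v)$ is monotone, and $\gamma\nabla f+v$ is surjective for every $\gamma>0$. Yet $\operatorname{argmin}f=\{x_2\le x_1^2\}$ is not convex. Here $0$ lies on the boundary of $\ran\nabla f$.

The lower bound in Assumption 1 cannot be removed either, as $f(x)=x_1^2-x_2^2$ with $v(x)=(x_1,-x_2)$ shows.
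\end{example}

\begin{remark}
Monotonicity of a pair passes to smaller operators. The results therefore apply to every $F$ whose graph contains that of $\partial f$, such as the Clarke subdifferential, or $\partial g-\partial h$ when $f=g-h$ with $g,h$ convex and continuous. They do not extend to non-injective kernels, which are allowed in \cite[Theorem 4.6]{LDT}, since $(\nabla f,\nabla f)$ is always monotone.
\end{remark}

\section{Applications}\label{sec5}

\subsection{Nonlinear Programming}

One might hope to avoid Theorem~\ref{t:main} by introducing multipliers and choosing a kernel that mixes primal and dual variables. Consider the problem
\[
\min\varphi(x)\quad\text{subject to}\quad x\in C=\{x\in\R^n:\ g(x)\le0,\ h(x)=0\},
\]
where $\varphi$, $g:\R^n\to\R^m$ and $h:\R^n\to\R^l$ are of class $C^2$. Its KKT operator is
\[
F(x,y,z)=\big(\nabla\varphi(x)+Dg(x)^\top y+Dh(x)^\top z,\ \ N_{\R^m_+}(y)-g(x),\ \ -h(x)\big),
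\]
where $N_{\R^m_+}$ is the normal cone. The Mangasarian--Fromovitz condition (MFCQ) holds at $x\in C$ if $Dh(x)$ is surjective and some $e\in\ker Dh(x)$ satisfies $\ip{\nabla g_i(x)}{e}>0$ for all active indices $i$.

\begin{theorem}\label{t:kkt}
Suppose that $C$ is nonempty and compact and that MFCQ holds on $C$. If $(F,v)$ is monotone for some injective map $v:\R^{n+m+l}\to\R^{n+m+l}$, then $C$ is convex and $\varphi$ is convex on $C$.
\end{theorem}

\begin{proof}
Fix a closed ball $B$ containing $C$ in its interior. For $u=(u_1,u_2)\in\R^m\times\R^l$, put
\[
C_u=\{x\in B:\ g(x)+u_1\le0,\ h(x)+u_2=0\}.
\]
By compactness, for small $u$ the set $C_u$ lies in $\inte B$ and satisfies MFCQ at each of its points. By Robinson's stability theorem \cite{Rob}, the distance from any given point of $C$ to $C_u$ tends to $0$ as $u\to0$.

The operator $v\circ F^{-1}$ is monotone and $v$ is injective. So $F^{-1}(p,u)$ has at most one element for almost every $(p,u)$, by Lemma~\ref{l:mono}(ii). By Fubini's theorem, there are arbitrarily small $u$ such that, for almost every $p$, the problem of minimizing $\varphi-\ip{p}{\cdot}$ over $C_u$ has at most one KKT point. Fix such $u$ and $p$, and put $f=\varphi+\iota_{C_u}$. The only KKT point is the minimizer $x_p$.

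If $x_0\notin C_u$, the zero field is a $\delta$-field at $x_0$. Let $x_0\in C_u\setminus\{x_p\}$. Farkas' lemma and MFCQ give a unit vector $e\in\ker Dh(x_0)$ with
\[
\ip{\nabla\varphi(x_0)-p}{e}>0,\qquad\ip{\nabla g_i(x_0)}{e}>0\quad\text{for all $i$ active at }x_0.
\]
Let $Z(x)$ be the orthogonal projection of $e$ onto $\ker Dh(x)$, which is $C^1$ near $x_0$. By MFCQ, each $q\in\partial_Pf(x)$ has the form $\nabla\varphi(x)+Dg(x)^\top y+Dh(x)^\top z$, with $y\ge0$ supported on the indices active at $x$. For $x$ near $x_0$ these indices are also active at $x_0$, so
\[
\ip{q-p}{Z(x)}\ge\ip{\nabla\varphi(x)-p}{Z(x)}\ge\tfrac12\ip{\nabla\varphi(x_0)-p}{e}>0.
\]
By Corollary~\ref{c:crit}, $C_u$ is convex and $\varphi$ is convex on it.

Finally, take a sequence of such vectors $u$ tending to $0$. Every point of $C$ is a limit of points of the sets $C_u$, and all such limits lie in $C$. Both convexity properties therefore pass to the limit.
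\end{proof}

\begin{remark}
The construction of \cite[Section 5.1]{LDT} for equality-constrained quadratic programs thus has no counterpart for any nonconvex quadratic program over a polytope satisfying MFCQ. In the equality-constrained case itself, a minimizer can exist only if the objective is convex on the feasible affine space. Otherwise the KKT point that the method computes is not a local minimizer.
\end{remark}

\subsection{Selecting a Kernel for a General Operator}

For the problems above, the existence of a kernel comes down to convexity. For general operators it cannot be tested at all. We use the following consequence of Novikov's theorem on the unrecognizability of spheres: no algorithm decides whether a finite simplicial complex of dimension at most $5$ is contractible; see the appendix of \cite{Tan}.

\begin{theorem}\label{t:undec}
Let $n\ge12$. There is no algorithm which, given a continuous piecewise linear map $F:\R^n\to\R^n$ with finitely many pieces and rational data, decides whether $(F,v)$ is monotone for some homeomorphism $v$ of $\R^n$.
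\end{theorem}

\begin{proof}
Let $X$ be a nonempty finite complex of dimension at most $5$. Let $\Sigma$ be the boundary of a rational $n$-simplex with the origin in its interior. Since $n-1\ge11$, placing the vertices in general position embeds $X$ linearly in a facet of $\Sigma$. We compute a rational triangulation of $\Sigma$ having a subdivision of $X$ as a full subcomplex.

Let $\phi$ equal $-1$ at the vertices in $X$ and $1$ at all other vertices. Extend it linearly over each simplex, and then to $\R^n$ by positive homogeneity. The open set $\{\phi<0\}$ is homotopy equivalent to $X$. For $-1<s<1$, the set $N_s=\Sigma\cap\{\phi\le s\}$ is a regular neighborhood of $X$ in $\Sigma$. Put $F=(\phi,0,\dots,0)$. It suffices to show that $F$ has a homeomorphic kernel if and only if $X$ is contractible.

Let $v$ be such a kernel. By \eqref{pair}, $v_1(x)\le v_1(x')$ whenever $\phi(x)<0\le\phi(x')$. Hence the open set $v(\{\phi<0\})$ is the half-space $\{w:w_1<a\}$, where $a=\sup_{\{\phi<0\}}v_1$. So $X$ is contractible.

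Conversely, let $X$ be contractible. Each $N_s$ is a compact contractible piecewise linear manifold of dimension $n-1\ge6$. Its boundary is homotopy equivalent to $N_s\setminus X$, which is simply connected because $X$ has codimension at least $3$. By the $h$-cobordism theorem $N_s$ is a ball, and by Newman's theorem so is the closure of $\Sigma\setminus N_s$; see \cite{RS}.

In each simplex, consider the segments joining the face $\{\phi=-1\}$ to the face $\{\phi=1\}$. They identify the band $\Sigma\cap\{|\phi|\le\frac12\}$ with the product of the sphere $\bd N_0$ and $[-\frac12,\frac12]$, the second coordinate being $\phi$. So there is a homeomorphism $\psi$ from this band onto the band $\{|w_1|\le\frac12\}$ of the unit sphere, with $\psi_1=\phi$. Extend $\psi$ over the two remaining balls by coning. The result is a homeomorphism from $\Sigma$ onto the unit sphere, and $\rho=\phi/\psi_1$, read as $1$ on the band, is positive and continuous. Then
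\[
v(t\sigma)=t\rho(\sigma)\psi(\sigma)\qquad(t\ge0,\ \sigma\in\Sigma)
\]
is a homeomorphism of $\R^n$ with $v_1=\phi$. Hence $(F,v)$ is monotone.
\end{proof}

\section{Conclusion}\label{sec6}

For minimization problems in $\R^n$ with a nonempty bounded solution set, the kernels under which (\textbf{GPPA}) was proved to converge in \cite{LDT} exist only when the objective is convex. The same holds in Hilbert spaces under the assumptions of Theorem~\ref{t:main}, and multipliers do not change the conclusion for compact regular programs. A kernel can still simplify the resolvent of a convex problem. Its nonconvex uses must be sought among saddle point problems and among degenerate problems such as Example~\ref{e:sharp}. For general piecewise linear operators, no procedure can always return a homeomorphic kernel or report that there is none.

Two questions remain open in infinite dimensions. We do not know whether weak lower semicontinuity in Theorem~\ref{t:main} can be relaxed to lower semicontinuity in norm, nor whether the local Lipschitz condition in Assumption 2 can be dropped.

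\end{document}
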